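# OPTIMAL CHOICE OF LEVEL POINTS FOR A CLASS OF REVERSE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for a linear program in $n$ variables with one reverse convex constraint can be obtained by subdividing the cone at a nondegenerate infeasible vertex through points of the level surface. We ask how these points should be chosen. For one subdivision, $n$ linear programs and one evaluation of the constraint decide whether any point proves a prescribed bound, and produce one that does. For two subdivisions the question is NP-hard. For each fixed $k$, whenever $k$ subdivisions can prove the bound, we find at most $k$ that prove it up to a dilation by $1+\epsilon$. The time is polynomial in the input size, $1/\epsilon$ and a condition number. Unless P = NP, no such scheme exists if subdivision is replaced by taking the convex hull, even for two points.

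## 1. Introduction

Let $F_A=\{x\in\mathbb R^n\mid Ax\ge b\}$ be a polytope and let $g$ be concave. The problem
$$\min\{c^Tx\mid x\in F_A,\ g(x)\le 0\}$$
is a linear program with an additional reverse convex constraint. A standard way to bound its value from below is to cover the low-cost part of $F_A$ by simplices on which $g\ge0$.

Tuy [20] introduced the simplest such cover. It is a simplex at an infeasible vertex $x^0$, whose other vertices $z^1,\dots,z^n$ lie on the level surface $g=0$. He proposed to refine it by splitting the cone at $x^0$. Thoai and Tuy [18] obtained convergence by bisection. Later, Locatelli [13] and Jaumard and Meyer [10] proved convergence of $\omega$-subdivision, which follows the solution of the bounding linear program, and Kuno and Ishihama [12] combined the two rules. These results concern convergence. They do not say which subdivision gives the best bound.

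Ben Saad and Jacobsen [1] make the subdivision point an input. They take a heuristically found point $y$ of the level surface in the interior of $F_A$ and form the "$y$-conical coverage". They then move the $z^i$ along the level surface and solve $n$ linear programs for a bound. They subsequently showed that the complete algorithm need not find a global optimum ([2]; see also [19]). However, the initial coverage, before the $z^i$ are moved, is valid. It leaves a natural question: which $y$ is best, and how should $k$ such points be chosen?

We answer this with $x^0$ and the $z^i$ held fixed, under the assumptions listed in section 2.

* One point can be chosen optimally by an explicit formula. Testing all $y$ against a prescribed bound takes $n$ linear programs, as does evaluating a single $y$ (theorem 1). The best point may lie outside $F_A$, and it can give an arbitrarily larger bound than every level point of $F_A$ (section 6).
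* For fixed $k$, the choice of $k$ points can be made up to a dilation by $1+\epsilon$, in time polynomial in the input size, $1/\epsilon$ and a condition number (theorem 2). The reason is that, once the tree of subdivisions is fixed, at most $k^2$ of the $kn$ parameters enter nonconvexly.
* For $k=2$ the exact problem is NP-hard (theorem 3). A deterministic algorithm for the approximate problem needs $\Omega(\epsilon^{-1/2})$ evaluations of $g$ (theorem 4).
* If two points are used through their convex hull, as in polyhedral annexation [9], the approximate problem is itself NP-hard (theorem 5).

The closest work known to us concerns rectangular branching. Speakman and Lee [17] find volume-optimal branching points for a trilinear monomial. Kannan, Nagarajan and Deka [11] pose the max–min problem of choosing partition points and solve it locally. Dey, Han and Wang [4] search for a branching point one coordinate at a time. In integer programming, Mahajan and Ralphs [14] show that choosing even one best general disjunction is NP-hard.

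Our problem is also a restricted nested polytope problem [6]. The change of variables below is that of Charnes and Cooper [3], and it leads to domination problems like those for convex Pareto sets [5]. Enumerating a few parameters and optimizing over the rest is familiar from low-rank optimization [16].

## 2. Definitions

Let $x^0$ be an optimal vertex of the linear program, and let $z^1,\dots,z^n$ be the points where its edge rays meet the level surface. Choose affine coordinates in which $x^0=0$ and $z^i=e_i$. Then $F_A\subset\mathbb R^n_+$ and $c^Tx\ge0$ on $F_A$. Write $s(x)$ for the sum of the coordinates of $x$, and put
$$S=\{x\ge0\mid s(x)\le1\},\qquad \Omega=\{x\ge0\mid s(x)>1\},\qquad D=\{x\mid g(x)\ge0\}.$$
Thus $S\subset D$. We denote the gauge of $D$ by $\gamma$. Vector inequalities are componentwise.

**DEFINITION 1**

A *subdivision tree* has at each node $v$ a cone $C_v$ with ordered generators $u_1,\dots,u_n$. At the root these are $e_1,\dots,e_n$. An internal node carries a point $y^v=\sum_l\lambda_lu_l$ with $0\ne\lambda\ge0$. It has one child $vl$ for each $l$ with $\lambda_l>0$, obtained by replacing $u_l$ with $y^v$.

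The *order* of the tree is its number of internal nodes. Its *region* $R$ is the union, over the leaves, of the simplices $\operatorname{conv}\{0,u_1,\dots,u_n\}$. The tree *covers* a set $Q$ if $Q\subset R$. It is a *coverage* if every $y^v$ lies in $D$.

Moving the points of a coverage along their rays to the level surface preserves the cones and enlarges $R$. Hence it makes no difference to the best bound whether we require $g(y^v)=0$.

**DEFINITION 2**

The *bound* of a coverage is $\beta=\inf\{c^Tx\mid x\in F_A\setminus R\}$.

Since $R\subset D$, we have $\beta\le\inf\{c^Tx\mid x\in F_A,\ g(x)<0\}$. The right side is the optimal value under the usual regularity condition [9] that every feasible point is a limit of points of $F_A$ with $g<0$.

For $\alpha>0$, the polytope $Q_\alpha=F_A\cap\{c^Tx\le\alpha\}$ is the closure of $F_A\cap\{c^Tx<\alpha\}$. Therefore
$$\beta\ge\alpha\iff Q_\alpha\subset R. \tag{1}$$
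Accordingly, we study whether a given polytope $Q\subset\mathbb R^n_+$ can be covered by a coverage of given order.

Let $\xi^v(x)$ be the coordinate vector of $x$ in the generators of node $v$, and let $\psi^v=s(\xi^v)$. The simplex of $v$ is $\{x\in C_v\mid\psi^v(x)\le1\}$. At an internal node put $h=s(\lambda)-1$. Then $C_{vl}$ consists of the $x\in C_v$ for which $l$ minimizes $\xi^v_r(x)/\lambda_r$ over the $r$ with $\lambda_r>0$. Moreover,
$$\xi^{vl}_l=\frac{\xi^v_l}{\lambda_l},\qquad \xi^{vl}_r=\xi^v_r-\lambda_r\frac{\xi^v_l}{\lambda_l}\quad(r\ne l),\qquad \psi^{vl}=\psi^v-h\frac{\xi^v_l}{\lambda_l}. \tag{2}$$

**DEFINITION 3**

For $x\in\Omega$, let $T(x)=x/(s(x)-1)$. The map $T$ is an involution of $\Omega$.

**LEMMA 1**

(i) Let $x,y^1,\dots,y^k\in\Omega$. Then $x\in\operatorname{conv}(S\cup\{y^1,\dots,y^k\})$ if and only if $T(x)\ge\sum_a\mu_aT(y^a)$ for some probability vector $\mu$.

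(ii) The tree of order one with point $y\in\Omega$ has region
$$R_y=\{x\ge0\mid x\ge(s(x)-1)T(y)\}=\operatorname{conv}(S\cup\{y\}).$$

*Proof*

Suppose $x=\sum\nu_ay^a+z$ with $\nu,z\ge0$ and $s(\nu)+s(z)\le1$. Put $\mu_a=\nu_a(s(y^a)-1)/(s(x)-1)$. Then $T(x)\ge\sum\mu_aT(y^a)$ and $s(\mu)\ge1$, so we may scale $\mu$ down to a probability vector.

Conversely, given $\mu$, define $\nu$ by the same relation and let
$$z=(s(x)-1)\Big(T(x)-\sum\mu_aT(y^a)\Big)\ge0. \tag{3}$$
Then $x=\sum\nu_ay^a+z$ and $s(\nu)+s(z)=1$. This proves (i).

By (2), a point $x\ge0$ is in $R_y$ exactly when $s(x)-(s(y)-1)\min_{y_l>0}x_l/y_l\le1$. This gives the first equality in (ii), and (i) gives the second. □

If $y\in\operatorname{Int}(F_A)$, the hyperplane $x_i=(s(x)-1)T(y)_i$ passes through $y$ and the $z^j$, $j\neq i$, and it meets the interior of $F_A$. So $\beta$ is then exactly the smallest value of the $n$ linear programs of [1], formed from the initial coverage.

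The following assumptions are in force throughout.

1. The function $g$ is concave on $\mathbb R^n$, and $D$ is bounded.
2. The vertex $x^0$ is nondegenerate, and $g(x^0)>0$.
3. In complexity statements, polytopes are given by rational inequalities in the above coordinates, and an evaluation of $g$ counts as one step.

Sections 3 and 4 use only $e_i\in D$. There the $z^i$ may be replaced by rational approximations from inside.

## 3. Statement of the algorithm for one point

Let $Q=\{x\ge0\mid Bx\ge b'\}$ be a nonempty polytope.

**Step I** For $i=1,\dots,n$, solve the linear program
$$m_i=\min\{w_i\mid w\ge0,\ s(w)\ge1,\ Bw\ge(s(w)-1)b'\}.$$
If the common feasible set is empty, stop: $Q\subset S$.

**Step II** If $s(m)\le1$, report failure.

**Step III** Let $\hat y=m/(s(m)-1)$. If $g(\hat y)\ge0$, return $\hat y$. Otherwise report failure.

**THEOREM 1**

Suppose $Q\not\subset S$. A point $y\in\Omega$ satisfies $Q\subset R_y$ if and only if $T(y)\le m$. A coverage of order one covers $Q$ if and only if the algorithm returns $\hat y$. In that case $R_{\hat y}$ is the smallest of the regions $R_y$ that contain $Q$.

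*Proof*

A feasible $w$ in Step I with $s(w)=1$ would be a recession direction of $Q$. Hence the feasible set is $T(Q\cap\Omega)$.

By lemma 1, $Q\subset R_y$ means that $T(y)\le T(x)$ for all $x\in Q\cap\Omega$, that is, $T(y)\le m$. If this holds, then $s(m)\ge s(T(y))>1$. Since $T(\hat y)=m\ge T(y)$, lemma 1 gives $\hat y\in R_y$, and hence $R_{\hat y}\subset R_y$. If also $y\in D$, then $\hat y\in R_y\subset D$, and the algorithm succeeds. A point $y\notin\Omega$ has its region inside $S$ and cannot cover $Q$.

Conversely, $T(\hat y)=m$ shows that $Q\subset R_{\hat y}$. □

**COROLLARY 1**

Let $\beta_1$ be the supremum of the bounds of coverages of order at most one, and let $\bar\alpha=\max_{F_A}c^Tx>0$. A coverage with bound at least $\beta_1-\epsilon$ can be found with $O(\log(2+\bar\alpha/\epsilon))$ runs of the algorithm.

If $\beta_1$ is finite and exceeds the bound given by $S$ alone, it is attained at $\hat y(\beta_1)$. Here $\hat y(\alpha)$ is the point computed for $Q_\alpha$.

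*Proof*

First test $Q=F_A$. If it is covered, the bound is $+\infty$. Otherwise $0\le\beta_1\le\bar\alpha$, and by (1) we may bisect on $\alpha$.

For the last claim, take points of $D\cap\Omega$ whose bounds tend to $\beta_1$, and let $y$ be a limit point. Since $(\alpha/\beta_1)Q_{\beta_1}\subset Q_\alpha$ for $0<\alpha<\beta_1$, passing to the limit gives $Q_{\beta_1}\subset\operatorname{conv}(S\cup\{y\})$. Now apply theorem 1. □

The curve $\hat y(\alpha)$ depends on $g$ only through the $z^i$. The constraint merely decides how far along the curve one may go. Theorem 1 also applies to any cone $C$ of a conical algorithm, with $Q\cap C$ written in the generators of $C$. It decides whether one more subdivision can fathom $C$.

## 4. Approximation for a fixed number of points

A *condition number* for $(Q,g)$ is an integer $\kappa\ge1$ such that
$$S\subset\kappa Q,\qquad -S\subset\kappa D,\qquad D\cap\mathbb R^n_+\subset\kappa S. \tag{4}$$
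One exists for $Q=Q_\alpha$ whenever $\alpha>0$.

**THEOREM 2**

Given $Q$, $g$, a condition number $\kappa$, $k\ge1$ and $0<\epsilon\le1$, one can do one of the following:

(a) find a coverage of order at most $k$ with $Q\subset(1+\epsilon)R$;

(b) correctly report that no coverage of order at most $k$ covers $Q$.

The time is $n^{k-1}(2k\kappa/\epsilon)^{O(k^2)}$ times a polynomial in the input size.

For a node $v$, let $U_v=\{x\in Q\cap C_v\mid\psi^v(x)>1\}$.

**LEMMA 2**

Suppose $Q$ contains a positive multiple of $S$. A nonempty $U_v$ meets the interior of $C_v$. A tree covers $Q$ if and only if $U_v=\emptyset$ at every leaf.

*Proof*

The polytope $Q\cap C_v$ has full dimension, and $U_v$ is relatively open in it. This gives the first claim. The leaf cones cover $\mathbb R^n_+$, and an interior point of one of them belongs to no other. This gives the second. □

In a tree of order at most $k$, the edges joining internal nodes carry at most $k-1$ different indices $l$. Let $I$ be a set of at most $k-1$ indices containing them, and let $J$ be its complement. Every internal node has $e_j$ as its $j$th generator for $j\in J$, and all its children $vj$ with $j\in J$ are leaves.

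**DEFINITION 4**

A *skeleton* consists of $I$, the labelled tree of internal nodes, and, at each internal node $v$, the nonnegative numbers
$$\lambda^v_i\quad(i\in I),\qquad \Lambda^v=\sum_{j\in J}\lambda^v_j .$$
We require $h^v=\Lambda^v+\sum_{i\in I}\lambda_i^v-1>0$, and $\lambda^v_i>0$ whenever $vi$ is internal. A *completion* is a choice of the numbers $\lambda^v_j\ge0$, $j\in J$, with the prescribed sums.

A skeleton contains at most $k^2$ numbers. By induction from the root, each $y^v$ is an affine function of the completion.

**LEMMA 3**

Fix a rational skeleton, and suppose $Q$ contains a positive multiple of $S$. The completions that cover $Q$ form a polytope, possibly empty. It is the projection of a linear system that can be written down in polynomial time.

*Proof*

Let $v$ be internal. By (2), the linear functions $\psi^v$ and $\xi^v_i$, $i\in I$, depend only on the skeleton. For $j\in J$,
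$$\xi^v_j(x)=x_j-\sum_{a}\lambda^a_jf_{a}(x), \tag{5}$$
where $a$ runs over the proper ancestors of $v$. The linear functions $f_a$ depend only on the skeleton and $v$.

Define
$$\tau^v_0=\frac{\psi^v-1}{h^v},\qquad \tau^v=\min\Big(\{\tau^v_0\}\cup\{\xi^v_i/\lambda^v_i\mid i\in I,\ \lambda_i^v>0\}\Big).$$
Put $V_{\rm root}=Q\cap\Omega$. For $i\in I$ with $\lambda^v_i>0$, put
$$V_{vi}=\{x\in V_v\mid \xi^v_i(x)/\lambda^v_i=\tau^v(x)<\tau^v_0(x)\}.$$
These sets depend only on the skeleton, and they are described by weak and strict linear inequalities. We claim that a completion covers $Q$ if and only if
$$V_{vi}=\emptyset\quad\text{for every leaf } vi \text{ with } i\in I, \tag{6}$$
$$\xi^v_j(x)\ge\lambda^v_j\tau^v(x)\quad\text{for all internal } v,\ j\in J,\ x\in V_v. \tag{7}$$

We have $U_v=V_v$ at the root. Suppose this holds at an internal node $v$, and drop the superscript. Since $h>0$, (2) gives
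$$U_{vl}=\Big\{x\in U_v\ \Big|\ \xi_l(x)/\lambda_l=\min_{\lambda_r>0}\xi_r(x)/\lambda_r<\tau_0(x)\Big\}.$$

If (7) fails at $v$ for some $x$ and $j$, then $\lambda_j>0$ and $\xi_j(x)/\lambda_j<\tau(x)$. The minimum above is then less than $\tau_0(x)$ and is attained at some $j'\in J$. So the leaf $vj'$ has $U_{vj'}\neq\emptyset$.

Conversely, suppose $U_{vj}\ne\emptyset$ with $j\in J$. By lemma 2 it contains an interior point of $C_{vj}$. There $j$ is the unique minimizer, so (7) fails.

Finally, when (7) holds at $v$, the displayed formula gives $U_{vi}=V_{vi}$ for $i\in I$. Induction from the root and lemma 2 prove the claim.

Condition (6) is checked by linear programming. In (7), discard the empty $V_v$ and replace the others by their closures. Split each closure into at most $k$ polytopes on which $\tau^v$ is affine. By (5), on each nonempty piece we require the nonnegativity of an affine function of $x$ whose coefficients are affine in the completion. By Farkas' lemma, this is a linear system in the completion and polynomially many multipliers. □

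Let $\delta=1/\lceil100k^2\kappa^3/\epsilon\rceil$ and $Q'=(1-\epsilon/20)Q$. A *grid skeleton* is one whose numbers are multiples of $\delta$ in $[0,2\kappa]$.

**LEMMA 4**

Suppose a coverage of order between $1$ and $k$ covers $Q$. Then some completion of a grid skeleton of order at most $k$ covers $Q'$ and has $\gamma(y^v)\le1+\epsilon/20$ at all internal nodes.

*Proof*

Move the points of the coverage to the level surface. Every generator $u$ then satisfies $\gamma(u)\le1\le s(u)\le\kappa$. At each internal node it follows that
$$1=\gamma(y^v)\le s(\lambda)\le s(y^v)\le\kappa.$$

Put $\theta=1+k\delta$. At each internal node, round the numbers $\theta\lambda_i$, $i\in I$, and $\theta\Lambda$ down to multiples of $\delta$. Scale the entries in $J$ proportionally. At most $k$ numbers are rounded, so the result $\tilde\lambda$ satisfies
$$0\le\tilde\lambda\le\theta\lambda,\qquad s(\theta\lambda-\tilde\lambda)<k\delta,\qquad s(\tilde\lambda)>1.$$
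Build a new tree with the coefficients $\tilde\lambda$, deleting the subtree at $vl$ whenever $\tilde\lambda_l=0$. It completes a grid skeleton, and each of its leaves corresponds to a leaf of the old tree. Write $\tilde u$ for the generator corresponding to $u$.

We claim that a generator created by the $d$th subdivision along its branch satisfies
$$\tilde u\le\theta^du,\qquad s(\tilde u)\ge(1-dk\kappa\delta)\,s(u).$$
Both inequalities hold for $d=0$. The first passes to $\tilde y=\sum\tilde\lambda_l\tilde u_l$ because $\tilde\lambda\le\theta\lambda$. The second passes to $\tilde y$ because
$$\sum_l\tilde\lambda_ls(u_l)\ge\theta s(y)-k\delta\kappa\ge(1-k\kappa\delta)s(y).$$

Let $\rho=\theta^k\le1+2k^2\delta$ and $\eta=3k^2\kappa^2\delta$. The claim gives $\rho u-\tilde u\in\eta S$ for every generator, and $\eta\kappa\le3\epsilon/100$. By (4),
$$\gamma(\tilde u)\le\rho+\eta\kappa\le1+\epsilon/20.$$

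Now let $x=\sum\xi_l\tilde u_l\in Q'$ lie in a leaf cone of the new tree, and put $\sigma=s(\xi)$. The point $p=\rho\sum\xi_lu_l$ lies in the corresponding old leaf cone, where its coordinates sum to $\rho\sigma$. By (4),
$$p\in x+\sigma\eta S\subset(1-\epsilon/20+\sigma\epsilon/20)\,Q.$$
Lemma 2 for the old tree gives $\sigma\le\rho\sigma\le1-\epsilon/20+\sigma\epsilon/20$. Hence $\sigma\le1$, and the new tree covers $Q'$. □

*Proof of theorem 2*

If $Q\subset S$, return the coverage of order zero. Otherwise enumerate the grid skeletons of order at most $k$. There are at most $n^{k-1}(2k\kappa/\epsilon)^{O(k^2)}$ of them.

For each skeleton, form the polytope of lemma 3 for $Q'$. If it is nonempty, minimize the convex function $\max_v\gamma(y^v)$ over it to within $\epsilon/20$. By (4), $\gamma(x)\le\kappa\|x\|_1$, so $\gamma$ is Lipschitz and can be evaluated to any accuracy by bisection. The ellipsoid method minimizes such a function over a rational polytope, to a given additive error, in polynomial time [8, chapters 4 and 6].

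Accept the solution if every $y^v/(1+\epsilon/10)$ lies in $D$, and return the coverage with these points. Its cones are those of the completion, and its region satisfies
$$Q\subset\frac{1+\epsilon/10}{1-\epsilon/20}\,R\subset(1+\epsilon)R.$$
If nothing is accepted, lemma 4 justifies answer (b). □

## 5. Construction of hard problems

We construct the instances after applying $T$. Given inequalities $p^Tw\ge\rho$ with $p\ge0$ and $\rho>0$, let $K\subset\mathbb R^n_+$ be their solution set, and define
$$g(x)=\min\Big\{\min_{(p,\rho)}\big[p^Tx-\rho(s(x)-1)\big],\ \min_j(1+x_j)\Big\}. \tag{8}$$
Then $g$ is concave and $g(0)>0$. For $x\in\Omega$, we have $g(x)\ge0$ exactly when $T(x)\in K$. Also $g(e_j)=0$ provided some inequality has $p_j=0$.

We shall also use the identity
$$T\Big(\frac{T(q)}{1+\epsilon}\Big)=\frac{q}{1-\epsilon(s(q)-1)},\qquad q\in\Omega,\quad 0\le\epsilon(s(q)-1)<1. \tag{9}$$

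### 5.1. TWO SUBDIVISIONS

Matsui [15] proved the following problem NP-hard. Given a rational polytope $W\subset\mathbb R^d$ on which $\sigma_1,\sigma_2>0$, and a rational $M>0$, decide whether some $\sigma\in W$ has $M\sigma_1\sigma_2\le2$.

We may assume $W\ne\emptyset$. After rescaling the variables and $M$, and translating the variables other than the first two, we may assume $W\subset[0,1]^d$ and $\sigma_1\le1/2$ on $W$. A point with $M\sigma_2\le3$ would settle the problem and can be found by linear programming. So assume $M\sigma_2>3$ on $W$.

Introduce complementary variables $\sigma_{l'}=1-\sigma_l$, and let $L=\{1,\dots,d,1',\dots,d'\}$. Then we can write
$$W=\{\sigma\in\mathbb R^L_+\mid E\sigma\le r,\ \ \sigma_l+\sigma_{l'}\ge1\ (l\le d)\},$$
where $E,r\ge0$, the matrix $E$ has no zero row, and $E\sigma\le r$ includes the rows $\sigma_l+\sigma_{l'}\le1$.

Let $n=2d+2$, with coordinates $w=(w_0,w_*,w_L)$, and take $N\ge3+2M+\max_i r_i$. Define $K$ by
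$$w_0+w_*\ge2,\qquad s(w_L)\ge1, \tag{10}$$
$$E(2\cdot\mathbf 1-w_L)\le(w_0-1)r+Nw_*\mathbf 1,\qquad 4-w_1\le w_0+Nw_*, \tag{11}$$
$$\begin{gathered} w_l+Nw_0\ge2\quad(l\in L),\qquad w_l+w_{l'}+Nw_0\ge5\quad(l\le d),\\ w_*+M(w_{2'}-2)+Nw_0\ge M-1.\end{gathered} \tag{12}$$
All these inequalities have the required signs. Let $g$ be given by (8). By (10), $g(e_j)=0$ for all $j$, the set $D$ is bounded, and $K\subset\Omega$.

Finally, put
$$q^0=(0,M,3\cdot\mathbf 1),\quad q^1=(1,M,2\cdot\mathbf 1),\quad q^2=(2,1,3\cdot\mathbf 1),\quad q^3=(3,0,2\cdot\mathbf 1),$$
and let $Q=\operatorname{conv}(S\cup\{T(q^0),\dots,T(q^3)\})$. This polytope has at most $n+5$ vertices, so its facets can be listed in polynomial time.

**LEMMA 5**

A coverage of order at most two covers $Q$ if and only if $M\sigma_1\sigma_2\le2$ for some $\sigma\in W$.

*Proof*

Given such a $\sigma$, let $t=1+1/(1-\sigma_1)\in(2,3]$, so that $\sigma_1=(t-2)/(t-1)$. Put
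$$a=(t,\ 0,\ 2\cdot\mathbf 1-(t-1)\sigma),\qquad \bar a=(0,\ M\sigma_2-1,\ 2\cdot\mathbf 1+\sigma).$$
Both points are nonnegative and satisfy (10). The point $a$ satisfies (11), and $\bar a$ satisfies (12), because $\sigma\in W$. The remaining inequalities hold by the choice of $N$. So $a,\bar a\in K$. Moreover,
$$q^0\ge\bar a,\qquad q^1\ge\tfrac1t a+(1-\tfrac1t)\bar a,\qquad q^2\ge\tfrac2t a+(1-\tfrac2t)\bar a,\qquad q^3\ge a.$$
The $*$-coordinate of the third inequality is equivalent to $M\sigma_1\sigma_2\le2$. The other coordinates are immediate.

Subdivide the root at $y=T(a)$. Then subdivide its child with index $0$ at $\bar y=T(\bar a)$. This child contains $\bar y$ because $\bar y_0=0$, and the coefficients of $\bar y$ in it sum to $s(\bar y)>1$. By lemma 1(ii), the region of this coverage is
$$R=R_y\ \cup\ \operatorname{conv}(\{0,y,\bar y\}\cup\{e_j\mid j\ne0\}).$$

Let $x\in Q\cap\Omega$ and $w=T(x)$. By lemma 1(i), $w\ge(1-\mu)a+\mu\bar a$ for some $\mu\in[0,1]$. Since $a_j\le\bar a_j$ for all $j\neq0$, we may decrease $\mu$ until either $\mu=0$ or equality holds in coordinate $0$. In the first case $x\in R_y$. In the second case (3) gives $z_0=0$, so $x$ lies in the second set. Hence $Q\subset R$.

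Conversely, suppose a coverage of order at most two covers $Q$. Its region lies in the convex hull of $S$ and its points, and points outside $\Omega$ belong to $S$. By lemma 1(i), there are $a,\bar a\in K$ such that each $q^i$ dominates a point $(1-\mu)a+\mu\bar a$ of the segment between them.

Since $q^3_*=0$ and $q^0_0=0$, one endpoint has $w_*=0$ and one has $w_0=0$. By (10) they are different endpoints. So we may write
$$a=(t,0,u)\le q^3,\qquad \bar a=(0,\bar t,\bar u)\le q^0,\qquad t,\bar t\ge2.$$
In particular, $u\le2\cdot\mathbf 1\le\bar u$ by (12).

For $q^1$ we have $\mu\ge1-1/t$ and $(1-\mu)u+\mu\bar u\le2\cdot\mathbf 1$. As $u\le\bar u$, the latter inequality also holds with $\mu=1-1/t$. Thus $\sigma=(2\cdot\mathbf 1-u)/(t-1)\ge0$ satisfies $\sigma\ge\bar u-2\cdot\mathbf 1$. Now (11) for $a$ and (12) for $\bar a$ give
$$E\sigma\le r,\qquad \sigma_l+\sigma_{l'}\ge1,\qquad \sigma_1\le\frac{t-2}{t-1},\qquad M\sigma_2\le M(1-\sigma_{2'})\le\bar t+1. \tag{13}$$

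For $q^2$ we have $\mu\ge1-2/t$ and $\mu\bar t\le1$. Hence
$$(t-2)(\bar t+1)\le2(t-1). \tag{14}$$
By (13) and (14), $\sigma\in W$ and $M\sigma_1\sigma_2\le2$. □

**THEOREM 3**

It is NP-hard to decide whether a coverage of order at most two has bound at least a given $\alpha$. This holds even if $g$ is an explicitly listed minimum of affine functions and $F_A$ has at most $n+5$ vertices.

*Proof*

Take $F_A=Q$, $c=\mathbf 1$ and $\alpha=\max_Q s$. Apply (1) and lemma 5. □

For these instances the inclusion $Q\subset D$ is easy to check. The difficulty lies in choosing the two points.

### 5.2. THE NUMBER OF EVALUATIONS

By theorem 1, one evaluation of $g$ suffices for one subdivision. The same construction shows that, for two, the dependence on $1/\epsilon$ in theorem 2 cannot be made logarithmic.

**THEOREM 4**

There are a fixed polytope $Q\subset\mathbb R^6$ and a constant $\kappa$ with the following property. Any deterministic algorithm that accesses $g$ only by evaluation, and meets the specification of theorem 2 for $k=2$, needs $\Omega(\epsilon^{-1/2})$ evaluations in the worst case.

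*Proof*

Take $d=2$ and $M=8$, which fixes $Q$. Let $1/(6\Delta)$ be an integer, let $\Pi=\{1/3,\,1/3+\Delta,\dots,1/2\}$, and put $\zeta=1/(4(1-4\Delta^2))$. Let $W$ be the part of $[1/3,1/2]\times[1/2,1]$ satisfying
$$\sigma_1/p+p\,\sigma_2/\zeta\ge2\qquad(p\in\Pi). \tag{15}$$
For $\sigma_1>0$, the inequality for $p$ is equivalent to
$$\sigma_1\sigma_2\ge\zeta\big(1-(\sigma_1-p)^2/p^2\big).$$

Construct $g$ from $W$ as above. Let $g^p$ be obtained by deleting the affine piece that comes from the inequality for $p$. The coefficients in (10)–(12), including $N$, are bounded independently of $\Delta$. The constants $\rho$ are bounded away from zero. So one constant $\kappa$ serves for all these functions.

The point $(p,1/(4p))$ satisfies (15) for every other element of $\Pi$, because $\zeta(1-4\Delta^2)=1/4$. By lemma 5, answer (b) is wrong for $g^p$.

Suppose answer (a) is possible for $g$. By (9) and lemma 1, there are two points of $K$ such that each $(1+O(\epsilon))q^i$ dominates a point of the segment between them. Divide both by a common factor $1+O(\epsilon)$. We obtain $a,\bar a$ that satisfy (10)–(12) up to $O(\epsilon)$, and each $q^i$ dominates a point of $[a,\bar a]$.

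As before, $a=(t,0,u)\le q^3$ and $\bar a=(0,\bar t,\bar u)\le q^0$. All coordinates are therefore bounded, $t\ge2-O(\epsilon)$, and $u\le\bar u+O(\epsilon)\mathbf 1$. The inequality for $q^1$ gives $\sigma\ge\bar u-(2+O(\epsilon))\mathbf 1$, with $\sigma\ge0$ defined as before. Consequently (13) and (14) hold up to $O(\epsilon)$. Thus $\sigma$ satisfies the inequalities of $W$ up to $O(\epsilon)$, and
$$\sigma_1\sigma_2\le1/4+O(\epsilon).$$
If $\epsilon/\Delta$ is small, the element of $\Pi$ nearest to $\sigma_1$ is within $\Delta/2$ of it. Then (15) gives
$$\sigma_1\sigma_2\ge\zeta(1-9\Delta^2/4)-O(\epsilon)=1/4+7\zeta\Delta^2/4-O(\epsilon).$$
These inequalities are contradictory when $\Delta$ is a sufficiently large constant multiple of $\sqrt\epsilon$. For such $\Delta$, the algorithm must answer (b) for $g$.

An evaluation distinguishes $g$ from $g^p$ only where the deleted piece is the unique minimizer in (8). At any point this happens for at most one $p$. Hence at least $|\Pi|=\Omega(\epsilon^{-1/2})$ evaluations are needed. □

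### 5.3. THE CONVEX HULL OF TWO POINTS

For $y,\bar y\in D\cap\mathbb R^n_+$, the set $H=\operatorname{conv}(S\cup\{y,\bar y\})$ also lies in $D$ and gives a bound. For one point the hull and the region coincide, by lemma 1. For two points, theorem 2 has no analogue unless P = NP.

**THEOREM 5**

It is NP-hard to distinguish the case where some such $H$ contains $Q$ from the case where no such $H$ satisfies $Q\subset(1+n^{-2})H$. This holds even for explicitly given piecewise linear $g$ and $\kappa=2$.

*Proof*

It is NP-complete to decide whether a graph on $n$ vertices has a complete bipartite subgraph with $\rho+1$ vertices on each side [7, problem GT24]. We may assume that $2\le\rho<n$ and that the graph has two disjoint edges. Let
$$Q=\{x\ge0\mid x_i+x_j\ge s(x)-1\text{ for every edge }ij\}.$$
Define $g$ by (8) from the inequalities $s(w)-w_i\ge\rho$, $i=1,\dots,n$. Then $Q$ and $D$ are bounded, $g(e_i)=0$, and (4) holds with $\kappa=2$.

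Suppose the subgraph exists, and let $a,\bar a\in K$ be the indicator vectors of its sides. If $x\in Q\cap\Omega$ and $w=T(x)$, then $w_i+w_j\ge1$ on every edge. Let $\mu$ be the smaller of $1$ and the least coordinate of $w$ on the first side. Then $w\ge\mu a+(1-\mu)\bar a$. By lemma 1, the points $T(a),T(\bar a)$ give $Q\subset H$.

Conversely, suppose $Q\subset(1+n^{-2})H$. Let $q$ be the indicator vector of a vertex cover. Then $s(q)\ge2$ and $T(q)\in Q$. By (9) and lemma 1, there are $a,\bar a\in K$, independent of $q$, such that $\frac n{n-1}q$ dominates a point of $[a,\bar a]$.

Taking $q=\mathbf 1-e_i$ shows that the supports $X$ of $a$ and $Y$ of $\bar a$ are disjoint. If $i\in X$ and $j\in Y$ were nonadjacent, $q=\mathbf 1-e_i-e_j$ would give a contradiction. So $X$ and $Y$ span a complete bipartite subgraph.

Taking $q=\mathbf 1-e_j$ with $j\in Y$ gives $a\le\frac n{n-1}\mathbf 1$. For $i\in X$, it follows that
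$$\rho\le s(a)-a_i\le\tfrac n{n-1}(|X|-1).$$
Since $\rho<n$, we obtain $|X|\ge\rho+1$. The same argument applies to $Y$. □

## 6. A numerical example

The following example is computed exactly. We report no machine experiments.

Let $0<\delta<1/4$, and consider
$$\begin{aligned}\min\quad &x_2\\ \text{s.t.}\quad &x_1\le1-\delta,\quad x_1+x_2\le1+2\delta,\quad x\ge0,\\ &1-\max\{|x_1|,|x_2|\}\le0.\end{aligned}$$
The program is regular, and its optimal value is $1$.

The level points in $F_A$ are $y=(y_1,1)$ with $0\le y_1\le2\delta$. All of them are optimal solutions, but they are poor subdivision points. The region of such a point satisfies $x_1+(1-y_1)x_2\le1$, so it misses $(1-\delta,2\delta)\in F_A$. Hence its bound is at most $2\delta$.

For $\alpha=1$, Step I gives $m=(1,3/2)$. The two minima correspond to $x=(2\delta,1)$ and $x=(1-\delta,3\delta)$. Step III returns $\hat y=(2/3,1)$, which lies on the level surface and outside $F_A$. Its coverage proves the exact bound $1$. Thus, in the initial coverage, restricting $y$ to $F_A$ can lose an arbitrarily large factor.
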